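# The Gaussian Phase Transition of Block Sparse Vector Recovery via the $\ell_1-\alpha\ell_q$-minimization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many Gaussian measurements the nonconvex block $\ell_1-\alpha\ell_q$-minimization model needs to recover a given vector with $s$ nonzero blocks out of $l$. We find an explicit threshold that depends on the block norms. With high probability, the vector is the unique global minimizer above the threshold and is not a minimizer below it. The transition is sharp uniformly over all vectors, all $0\le\alpha\le1$ and all $1<q\le2$, provided that $s\to\infty$ and the block lengths satisfy $(d_{\max}+\log l)/d_{\min}=s^{o(1)}$. Above the threshold, recovery is stable under noise, and a reweighting algorithm that knows $s$ finds the global minimizer. For fixed $q$, the threshold agrees to leading order with that of $\ell_2/\ell_1$-minimization. For $q$ near $1$ it can be much lower: with fixed block length, $l/s\to\infty$ and $\alpha s^{1/q-1}\to\lambda<1$, the largest saving over all vectors tends to the factor $1+2\log\frac1{1-\lambda}$.

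**Keywords:** $\ell_1-\alpha\ell_q$-minimization, compressed sensing, block sparse vector, phase transition

## 1 Introduction

In compressed sensing one seeks $x\in\mathbb R^n$ from $y=Ax$, where $A\in\mathbb R^{m\times n}$. In the block setting, $x$ consists of blocks $x[1],\dots,x[l]$ of lengths $d_1,\dots,d_l$, and only $s$ of them are nonzero. Write $\|z\|_{2,q}=(\sum_i\|z[i]\|_2^q)^{1/q}$. The standard convex method is the $\ell_2/\ell_1$-minimization model

$$\min\ \|z\|_{2,1}\qquad\text{s.t.}\qquad Az=y.$$

To come closer to $\ell_0$-minimization, Shi, Xie and Wang [1] proposed the block $\ell_1-\alpha\ell_q$-minimization model

$$\min\ R(z):=\|z\|_{2,1}-\alpha\|z\|_{2,q}\qquad\text{s.t.}\qquad Az=y,\tag{1}$$

with $0\le\alpha\le1$ and $1<q\le2$, together with the noisy version

$$\min\ R(z)\qquad\text{s.t.}\qquad\|Az-y\|_2\le\epsilon.\tag{2}$$

They proved exact and stable recovery under a block restricted isometry (RIP) condition, and noted that the effect of $\alpha$ on this condition is unclear. For $q=2$, [2] and [3] give RIP conditions in the scalar and block cases. For general $q$, [4] treats the scalar case. Null space conditions for $\ell_1-\ell_2$-minimization appear in [5, 6].

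These results do not say how many measurements the model saves, or what the parameters $\alpha$ and $q$ contribute. Conditions for recovering all block sparse vectors at once can reveal little here: in that sense the model gains at most one block over $\ell_2/\ell_1$-minimization (Proposition 1). We therefore study a given vector and a Gaussian matrix.

In this setting, sharp thresholds are known for the convex models [7, 8, 9]. For nonconvex methods, [10] gives one-sided bounds for $\ell_p$-minimization, and [11] shows that one reweighting step improves the $\ell_1$ threshold for certain amplitude distributions, without identifying the new threshold. For model (1), the threshold turns out to be the following quantity.

**Definition 1** *Let $x$ have exactly $s$ nonzero blocks, $3\le s<l$. Label the blocks so that $a_i=\|x[i]\|_2$ is nonincreasing. For $1\le i,j\le s$ put*

$$w_i=1-\alpha\Big(\frac{a_i}{\|x\|_{2,q}}\Big)^{q-1},\qquad \kappa_j=\sum_{i\le j}\frac{w_i^2}{w_j^2}.$$

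*Let $\chi_d$ denote the length of a standard Gaussian vector in $\mathbb R^d$, and set*

$$\Psi(j,\kappa)=\min_{\tau\ge0}\Big\{\sum_{i\le j}d_i+\tau^2\kappa+\sum_{i>j}\mathbb E(\chi_{d_i}-\tau)_+^2\Big\}.\tag{3}$$

*The threshold of $x$ is*

$$m^*=\max_{1\le j\le s}\Psi(j,\kappa_j).\tag{4}$$

We compare $m^*$ with $m_0=\sum_{i\le s}d_i$, the number of unknowns on the support, and with $m_1=\Psi(s,s)$, the threshold of $\ell_2/\ell_1$-minimization [8, 9].

The maximum in (4) runs over the possible scales of an error. An error whose blocks are somewhat smaller than $a_j$ sees the first $j$ blocks of $x$ as the support. At that scale, $R$ acts like a weighted $\ell_2/\ell_1$ norm, with weights $w_1,\dots,w_j$ on these blocks and $w_j$ on all others. Global optimality requires that no scale admit a descent direction.

**Definition 2** *With $d_{\max}$ and $d_{\min}$ the largest and smallest block lengths, the accuracy parameter $\beta$ is given by*

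$$L=\frac{d_{\max}+\log l}{d_{\min}}\,\log s,\qquad\beta=\frac{\log L}{\log s}.$$

For example, $\beta\to0$ if the blocks have equal length, $s\to\infty$ and $\log\log l=o(\log s)$.

The contributions of this paper, for Gaussian $A$ and sufficiently small $\beta$, are as follows.

(i) Global minimization in (1) passes from failure to success at $m=(1+O(\beta))m^*$, with absolute constants (Theorem 1). The error $O(\beta)$ cannot be replaced by $o(\beta)$ in general (Proposition 2).

(ii) Above the threshold, (2) is stable, and (1) is solved by finitely many convex programs when $s$ is known (Theorems 2 and 3).

(iii) Increasing $\alpha$ never raises $m^*$. A leading-order gain over $m_1$ requires $q-1=O(1/\log s)$ and a ratio $a_1/a_s$ that is at least a power of $s$. For fixed block length and $l/s\to\infty$, we compute the largest possible gain. For $\alpha=1$, $q$ close enough to $1$ and very rapidly decaying vectors, the threshold falls to $(1+o(1))m_0$ (Corollaries 1–3).

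The Gaussian part of the argument follows the convex theory [8, 9, 12, 13]. We also use Maurey's sampling argument [14]. The algorithm combines reweighting [15] with a decreasing smoothing parameter, as in [16]. The new step is the two-sided reduction of the nonconvex problem to a family of convex problems indexed by scale.

## 2 Main

Except in Proposition 1, $x$ is fixed and $A$ has independent $N(0,1)$ entries. The letter $C$ denotes absolute constants that may change from line to line. The theorems involve two further absolute constants, on which $C$ does not depend. We first choose $C_0$ large and then $\beta_0\le1/C_0$ small. **The lemmas and theorems assume $\beta\le\beta_0$.**

Put

$$K=L^5,\qquad\bar\tau=\sqrt{d_{\max}}+\sqrt{2\log l},\qquad t=\beta\sqrt{m^*}.$$

Since $L\ge\log s$, a small $\beta_0$ forces $s$ and $L$ to be large, and

$$1/L\le1/\log s\le\beta,\qquad K\le\sqrt s.$$

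"With high probability" means with probability at least $1-Cm^*e^{-t^2/2}$. As $m^*\ge s$ and $t^2\ge m^*/\log^2m^*$, this is at least $1-e^{-\beta^2m^*/4}$.

Let $|z|\in\mathbb R_+^l$ be the vector of block norms of $z$. Then $a=|x|$, and $R(z)=\rho(|z|)$ with $\rho(b)=\|b\|_1-\alpha\|b\|_q$. Define

$$\phi(u)=1-\alpha e^{-(q-1)u},\qquad u_i=\log(\|a\|_q/a_i).$$

We have $w_i=\phi(u_i)$ and $0<w_1\le\dots\le w_s\le1$, so $1\le\kappa_j\le j$. Since $\|a\|_q\ge i^{1/q}a_i$,

$$u_i\ge\tfrac12\log i,\qquad\text{and so}\qquad u_i\ge\tfrac14\log s\quad\text{for } s/K<i\le s.\tag{5}$$

We write $h_{\le j}$ and $h_{>j}$ for the restrictions of $h$ to the indicated blocks, and $\hat x[i]=x[i]/a_i$. Let $p_j$ have blocks $(w_i/w_j)\hat x[i]$ for $i\le j$ and zero blocks otherwise, so that $\|p_j\|_2^2=\kappa_j$. Put

$$D_j=\{\pi\in\mathbb R^n:\ \pi_{\le j}=p_j,\ \|\pi[i]\|_2\le1\text{ for }i>j\}.$$

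For $\tau\ge0$,

$$\operatorname{dist}(g,\tau D_j)^2=\|g_{\le j}-\tau p_j\|_2^2+\sum_{i>j}(\|g[i]\|_2-\tau)_+^2.\tag{6}$$

For standard Gaussian $g$, the mean of (6) is the expression in braces in (3), with $\kappa=\kappa_j$. Finally, let $\|h\|_*=\|h\|_{2,1}+\sqrt s\|h\|_2$. Hölder's inequality gives

$$\|h\|_{2,q}\le\|h\|_{2,1}^{2/q-1}\|h\|_2^{2-2/q}\le s^{1/q-1}\|h\|_*.\tag{7}$$

**Lemma 1** (i) *For $u>0$ and $u'\ge0$, $\ |\phi(u')-\phi(u)|\le\phi(u)|u'-u|/u$.*

(ii) *For $b,c\in\mathbb R_+^l$ with $c\neq0$,*

$$\rho(b)\le\rho(c)+\sum_i\partial_i\rho(c)(b_i-c_i),\qquad\partial_i\rho(c)=\phi\big(\log(\|c\|_q/c_i)\big),$$

*where $\phi(\infty)=1$.*

(iii) *Let $c$ be obtained by raising $b$ to $\sigma>0$ on a set $T$, meaning that $c_i=\max(b_i,\sigma)$ on $T$ and $c_i=b_i$ elsewhere. If $U=\log(\|c\|_q/\sigma)\ge1$, then $\rho(c)-\rho(b)\le2|T|\sigma\phi(U)$.*

**Proof** The function $\phi$ is nonnegative, nondecreasing and concave. Hence $\phi(u)/u$ is nonincreasing, which gives (i). Part (ii) is the concavity of $\rho$.

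For (iii), raise the coordinates one at a time. While the moving coordinate equals $\eta\in(0,\sigma]$, the derivative is at most $\phi(U+\log(\sigma/\eta))\le\phi(U)(1+\log(\sigma/\eta))$. The integral of this bound over $(0,\sigma]$ is $2\sigma\phi(U)$. □

We use the following standard facts, valid for every $\eta\ge0$ [17]. A 1-Lipschitz function of a standard Gaussian vector has variance at most $1$. It deviates from its mean by more than $\eta$ in a given direction with probability at most $e^{-\eta^2/2}$. An $m\times k$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt k+\eta$ and, if $k\ge m$, has $m$-th singular value at least $\sqrt k-\sqrt m-\eta$. Each of these two bounds fails with probability at most $e^{-\eta^2/2}$.

**Lemma 2** *The function $\Psi$ is nondecreasing in both arguments, so $m_0\le m^*\le m_1$. The minimizer $\tau_j$ for $\Psi(j,\kappa_j)$ satisfies $\tau_j\le\bar\tau$ and $\tau_j^2\kappa_j\le m^*$. Moreover,*

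$$\Psi(j,\kappa)\le m_0+\bar\tau^2\kappa+2,\qquad s\bar\tau^2\le3Lm_0,\qquad m^*\le5Lsd_{\min}.\tag{8}$$

**Proof** Monotonicity in $j$ follows from $\mathbb E(\chi_d-\tau)_+^2\le d$. Monotonicity in $\kappa$ and the bound on $\tau_j^2\kappa_j$ are immediate.

Concentration gives $\mathbb P(\chi_{d_i}>\bar\tau+\eta)\le e^{-\eta^2/2}/l$. Therefore $\sum_i\mathbb E(\chi_{d_i}-\bar\tau)_+\le\sqrt{\pi/2}<\bar\tau$ and $\sum_i\mathbb E(\chi_{d_i}-\bar\tau)_+^2\le2$. By the first estimate, the expression in (3) with $\kappa=\kappa_j$ increases for $\tau\ge\bar\tau$. The second gives the first bound in (8). The other two follow from $\bar\tau^2\le3(d_{\max}+\log l)\le3Ld_{\min}$. □

The next lemma is Gordon's comparison inequality [12], combined with the tail bound for its auxiliary scalar Gaussian variable.

**Lemma 3** *Let $\mathcal S\subset\mathbb R^n$ and $\mathcal V\subset\mathbb R^m$ be nonempty compact sets of unit vectors, let $f$ be continuous on $\mathcal S$, and let $g,g'$ be independent standard Gaussian vectors. For all real $c$ and $\eta\ge0$,*

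$$\mathbb P\Big(\min_{h\in\mathcal S}\max_{\nu\in\mathcal V}[\langle\nu,Ah\rangle+f(h)]<c-\eta\Big)\le\mathbb P\Big(\min_{h\in\mathcal S}\max_{\nu\in\mathcal V}[\langle g,h\rangle+\langle g',\nu\rangle+f(h)]<c\Big)+e^{-\eta^2/2}.$$

**Lemma 4** *Let $F_j(h)=\|h_{>j}\|_{2,1}-|\langle p_j,h\rangle|$. The following event $\mathcal E$ holds with high probability: for all $j\le s$ and all $h$,*

$$\|Ah\|_2+\tau_jF_j(h)\ge(\sqrt m-\sqrt{m^*}-4t)\|h\|_2.$$

**Proof** The function $\tau_jF_j$ is the smaller of the two functions $f_\pm(h)=\max_{\pi\in\pm\tau_jD_j}\langle\pi,h\rangle$. Apply Lemma 3 to each, with $\mathcal S,\mathcal V$ the full unit spheres and $\eta=t$. The min-max on the right side is at least $\|g'\|_2-\operatorname{dist}(-g,\pm\tau_jD_j)$. The first term has mean at least $\sqrt m-1$. By (6), the distance has mean at most $\sqrt{m^*}$. Concentration and a union bound over the $2s$ choices finish the proof. □

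The key lemma says that weights computed from any point near $x$ are controlled by one of the $s$ fixed sets $D_j$. The point is allowed to depend on $A$.

**Lemma 5** *Assume $\mathcal E$. Let $z\in\mathbb R^n$ and $\sigma>0$ satisfy $\|z-x\|_*\le Ks\sigma$. Put $b=|z|$ and $M=\max(\|b\|_q,s^{1/q}\sigma)$, let $M\le N\le2M$, and define*

$$v_i=\frac{\phi\big(\log(N/\max(b_i,\sigma))\big)}{\phi(\log(N/\sigma))}.$$

*Suppose that $h\in\mathbb R^n$ and $\xi\ge0$ satisfy $\sum_iv_i(\|x[i]+h[i]\|_2-a_i)\le\xi$. Then, with $\zeta=\xi+2\sum_{i:\,a_i<\sigma}a_i$,*

$$\|h\|_*\le C\sqrt s\|h\|_2+2\zeta,\tag{9}$$

$$\big(\sqrt m-(1+C\beta)\sqrt{m^*}\big)\|h\|_2\le\|Ah\|_2+2\bar\tau\zeta.\tag{10}$$

**Proof** Put $r=|h|$ and $U=\log(N/\sigma)\ge\frac12\log s$. Note that $0\le v_i\le1$. Let $j$ be the largest index with $a_j\ge\sigma$, or $j=1$ if there is none. The exceptional set

$$E=\{i:i\le s/K\}\cup\{i:|b_i-a_i|>K^2\sigma\}$$

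contains $1$ and has at most $2s/K$ elements. We bound the terms $Q_i=v_i(\|x[i]+h[i]\|_2-a_i)$ from below in three cases.

*Case 1: $i>j$ and $i\notin E$.* Here $a_i<\sigma$ and $\max(b_i,\sigma)\le2K^2\sigma$. Lemma 1(i) gives $v_i\ge1-\log(2K^2)/U\ge1-C\beta$. Hence

$$Q_i\ge(1-C\beta)r_i-2a_i.$$

*Case 2: $i\le j$ and $i\notin E$.* If this case occurs, then $j>s/K$ and $a_j\ge\sigma$, so $s^{1/q}\sigma\le K\|a\|_q$. By (7), $\|b-a\|_q\le Ks^{1/q}\sigma$. Consequently

$$\frac1{2K}\le\frac N{\|a\|_q}\le4K^2,\qquad\frac1{2K^2}\le\frac{\max(b_i,\sigma)}{a_i}\le2K^2.$$

The argument of $\phi$ in the numerator of $v_i$ thus differs from $u_i$ by at most $C\log L$. Also $u_j\le U+\log(2K)$. Put $\omega=w_j/\phi(U)$. Lemma 1(i) and (5) give

$$0\le\omega\le1+C\beta,\qquad|v_i-\omega w_i/w_j|\le C\beta w_i/w_j.$$

By convexity of the norm,

$$Q_i\ge v_i\langle\hat x[i],h[i]\rangle\ge\omega\langle p_j[i],h[i]\rangle-C\beta(w_i/w_j)r_i.$$

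If this case does not occur, put $\omega=0$.

*Case 3: $i\in E$.* Here $Q_i\ge-r_i$. So the final bound of Case 1 (if $i>j$) or Case 2 (if $i\le j$) holds after subtracting $3r_i$. The total loss is at most $3\sqrt{2s/K}\|h\|_2$.

Summing over $i$ and using the Cauchy–Schwarz inequality, we obtain

$$(1-C\beta)\|h_{>j}\|_{2,1}\le|\langle p_j,h\rangle|+C\big(\beta\sqrt{\kappa_j}+\sqrt{s/K}\big)\|h\|_2+\zeta.$$

Since $|\langle p_j,h\rangle|\le\sqrt{\kappa_j}\|h\|_2$, division by $1-C\beta$ yields

$$F_j(h)\le C\big(\beta\sqrt{\kappa_j}+\sqrt{s/K}\big)\|h\|_2+2\zeta.$$

This implies (9), because $\kappa_j\le s$ and $\|h_{\le j}\|_{2,1}\le\sqrt s\|h\|_2$. By Lemma 2, $\tau_j\sqrt{\kappa_j}\le\sqrt{m^*}$ and $\tau_j\sqrt{s/K}\le\beta\sqrt{m^*}$. Substitution into $\mathcal E$ gives (10). □

**Theorem 1** *There are absolute constants $C_0,\beta_0>0$ such that, for every $0\le\alpha\le1$, every $1<q\le2$ and every $x$ with $\beta\le\beta_0$, the following hold with probability at least $1-e^{-\beta^2m^*/4}$, where $y=Ax$.*

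(i) *If $m\ge(1+C_0\beta)m^*$, then $x$ is the unique solution of* (1).

(ii) *If $m\le(1-C_0\beta)m^*$, then $x$ is not a solution of* (1).

**Proof of (i)** For $C_0$ large, the assumption on $m$ gives

$$\sqrt m-(1+C\beta)\sqrt{m^*}\ge\tfrac12(\sqrt m-\sqrt{m^*})\ge\beta\sqrt{m^*}\ge1.\tag{11}$$

We show that on $\mathcal E$,

$$\|z-x\|_2\le\frac{2\|A(z-x)\|_2}{\sqrt m-\sqrt{m^*}}\qquad\text{whenever }R(z)\le R(x).\tag{12}$$

This contains (i).

Let $h=z-x\ne0$, $b=|z|$ and $\sigma=\|h\|_*/(Ks)$. Obtain $c$ by raising $b$ to $\sigma$ on $\{1,\dots,s\}$. Then $N=\|c\|_q$ is admissible in Lemma 5. With $U=\log(N/\sigma)$, Lemma 1(ii) and (iii) give

$$\sum_i\partial_i\rho(c)(c_i-a_i)\le\rho(c)-\rho(a)\le\rho(c)-\rho(b)\le2s\sigma\phi(U).$$

For $i\le s$ we have $\partial_i\rho(c)=\phi(U)v_i$ and $c_i\ge b_i$. For $i>s$ we have $\partial_i\rho(c)\ge\phi(U)v_i$ and $c_i-a_i=b_i\ge0$. Hence $\sum_iv_i(b_i-a_i)\le2s\sigma$.

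Lemma 5 therefore applies with $\zeta\le4s\sigma=4\|h\|_*/K$. Inequality (9) gives $\|h\|_*\le C\sqrt s\|h\|_2$. By (8),

$$2\bar\tau\zeta\le CK^{-1}\sqrt{Lm^*}\,\|h\|_2\le\beta\sqrt{m^*}\|h\|_2.$$

Now (10) and (11) prove (12).

**Proof of (ii)** Let $j$ attain the maximum in (4), and write $\kappa=\kappa_j$, $p=p_j$, $D=D_j$.

Suppose first that $\kappa\le s/L^2$. By (8), $m^*\le m_0+4\beta m^*$, so $m<m_0$. On the $m_0$-dimensional space of vectors supported in the first $s$ blocks, $R$ is differentiable at $x$, with nonzero gradient $(w_i\hat x[i])_{i\le s}$. Almost surely, this fixed vector lies outside the row space of the corresponding $m\times m_0$ submatrix of $A$. Thus $\ker A$ contains a direction of strict descent.

From now on assume that $\kappa>s/L^2$. In particular, $j>s/L^2$. Put

$$G(h)=\max_{\pi\in D}\langle\pi,h\rangle=\langle p,h\rangle+\|h_{>j}\|_{2,1}.$$

*Step 1: a kernel vector on which $G$ is negative by a margin.* Let $\mathcal K=\bigcup_{\tau\ge0}\tau D$, a closed convex cone. For each $\tau$, the variable $\operatorname{dist}(g,\tau D)$ has second moment at least $m^*$, and hence mean at least $\sqrt{m^*}-1$. Apply concentration at the points $\tau=k/\sqrt\kappa$, $k=0,\dots,\lceil3\sqrt{m^*}\rceil$. By (6), rounding $\tau$ up to this grid increases the distance by at most $1$. Beyond the grid, the distance is at least $3\sqrt{m^*}-\|g_{\le j}\|_2$, and $\mathbb E\|g_{\le j}\|_2\le\sqrt{m^*}$. So, with high probability,

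$$\operatorname{dist}(g,\mathcal K)\ge\sqrt{m^*}-2-t.$$

Let $\mathcal V$ be the set of unit vectors in the polar cone of $\mathcal K$. For every vector $g$, $\operatorname{dist}(g,\mathcal K)=(\max_{h\in\mathcal V}\langle g,h\rangle)_+$. Lemma 3, applied to $A^\top$ with $f=0$, shows that with high probability

$$\operatorname{dist}(A^\top\nu,\mathcal K)\ge(\sqrt{m^*}-\sqrt m-4t)\|\nu\|_2\ge\tfrac14C_0\beta\sqrt{m^*}\|\nu\|_2\qquad\text{for all }\nu.\tag{13}$$

With high probability, the submatrix formed by the first $j$ blocks also has norm at most $3\sqrt{m^*}$. Let $\pi\in D$. If $\|\nu\|_2\le\sqrt\kappa/(6\sqrt{m^*})$, the first $j$ blocks alone give $\|\pi-A^\top\nu\|_2\ge\sqrt\kappa/2$. For larger $\nu$ we use (13). It follows that the distance from $D$ to the row space of $A$ is at least $C_0\beta\sqrt\kappa/24$.

By the minimax theorem, the minimum of $G$ over the unit ball of $\ker A$ is minus this distance. So some unit vector $h\in\ker A$ satisfies

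$$G(h)\le-C_0\beta\sqrt\kappa/24.$$

In particular, $H:=\|h_{>j}\|_{2,1}\le\sqrt\kappa$.

*Step 2: reducing the support.* Very small blocks are expensive for $R$, so $h$ must not be spread too thinly. We replace it by a kernel vector, still called $h$, which is supported in a set $T\supseteq\{1,\dots,s\}$ and satisfies

$$|T|\le2Ks,\qquad\|h\|_2\le2,\qquad G(h)\le-(C_0/24-1)\beta\sqrt\kappa.\tag{14}$$

If $l\le Ks$ or $H=0$, nothing needs to be done. Otherwise let $T_0$ consist of the first $\lceil9m^*/d_{\min}\rceil\le46Ls$ blocks. With high probability, the submatrix on $T_0$ has $m$-th singular value at least $\sqrt{m^*}$, and every single-block submatrix has norm at most $\sqrt m+\bar\tau+t\le3\sqrt{m^*}$.

Consider the random vector that is supported in block $i>j$, and equals $Hh[i]/\|h[i]\|_2$ there, with probability $\|h[i]\|_2/H$. Its mean is $h_{>j}$. Let $h'$ be the average of $\lceil Ks\rceil$ independent copies. Then $\|h'\|_{2,1}=H$, and

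$$\mathbb E\|h'-h_{>j}\|_2^2\le\frac\kappa{Ks},\qquad\mathbb E\|A(h'-h_{>j})\|_2^2\le\frac{9m^*\kappa}{Ks}.$$

Put $\delta=\sqrt{2\kappa/(Ks)}$. Some outcome has $\|h'-h_{>j}\|_2\le\delta$ and $\|A(h'-h_{>j})\|_2\le3\sqrt{m^*}\delta$. Choose $h''$ supported in $T_0$ with $Ah''=A(h_{>j}-h')$ and $\|h''\|_2\le3\delta$. Then

$$G(h'')\le\|h''\|_{2,1}\le3\delta\sqrt{46Ls}\le\beta\sqrt\kappa.$$

Since $G$ is subadditive, $h_{\le j}+h'+h''$ is a kernel vector satisfying (14).

*Step 3: moving at the scale $a_j$.* Put

$$\mu=a_j\sqrt\kappa/L,\qquad\sigma=a_j/K^2,\qquad z=x+\mu h,\qquad b=|z|.$$

Obtain $c$ by raising $a$ to $\sigma$ on $T$. Since $\|a\|_q\ge(s/L^2)^{1/q}a_j\ge|T|^{1/q}\sigma$, we have $\|a\|_q\le\|c\|_q\le2\|a\|_q$. Hence $U=\log(\|c\|_q/\sigma)$ lies between $u_j$ and $u_j+\log(2K^2)$. Set $v_i=\partial_i\rho(c)/w_j$. Lemma 1(i) and (5) give

$$0\le v_i\le\phi(U)/w_j\le1+C\beta\quad(i\in T),\qquad|v_i-w_i/w_j|\le C\beta w_i/w_j\quad(s/K<i\le j).$$

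By Lemma 1(ii) and (iii), and because $c\ge a$,

$$\frac{R(z)-R(x)}{w_j}\le4|T|\sigma+\sum_{i\in T}v_i(b_i-a_i).$$

For $i\le j$,

$$b_i-a_i\le\frac{b_i^2-a_i^2}{2a_i}\le\mu\langle\hat x[i],h[i]\rangle+\frac{\mu^2\|h[i]\|_2^2}{2a_j}.$$

For $i>j$ we have $b_i-a_i\le\mu\|h[i]\|_2$, and (14) implies $\|h_{>j}\|_{2,1}\le2\sqrt\kappa$. For $i\le s/K$ we use $|v_i-w_i/w_j|\le2$. Altogether,

$$\frac{R(z)-R(x)}{\mu w_j}\le G(h)+C\beta\sqrt\kappa+4\sqrt{\frac sK}+\frac{4\mu}{a_j}+\frac{8Ks\sigma}\mu.$$

As $s<L^2\kappa$, each of the last three terms is at most $4\sqrt\kappa/L\le4\beta\sqrt\kappa$. By (14), the right side is negative when $C_0$ is large. Since $Az=Ax$, the vector $x$ is not a solution. □

**Theorem 2** *Under the assumptions of Theorem 1(i), and with the same probability, the following holds for all $\epsilon\ge0$ and all $y=Ax+e$ with $\|e\|_2\le\epsilon$. Problem* (2) *has a solution, and every solution $\bar x$ satisfies*

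$$\|\bar x-x\|_2\le\frac{4\epsilon}{\sqrt m-\sqrt{m^*}}.$$

**Proof** The vector $x$ is feasible, and every feasible $z$ has $\|A(z-x)\|_2\le2\epsilon$. By (12), the feasible points with $R(z)\le R(x)$ form a nonempty compact subset of the stated ball. □

We next solve (1) by convex programs. Start from $z^0=0$, put $\sigma_k=2^{-k}\|y\|_2$ and $N_k=\max(\|z^k\|_{2,q},s^{1/q}\sigma_k)$, and choose any

$$z^{k+1}\in\arg\min_{Az=y}\ \sum_{i=1}^l\Big[1-\alpha\Big(\frac{\max(\|z^k[i]\|_2,\sigma_k)}{N_k}\Big)^{q-1}\Big]\|z[i]\|_2.\tag{15}$$

The objective is a seminorm, so its minimum on an affine space is attained.

**Theorem 3** *Under the assumptions of Theorem 1(i), and with the same probability, $z^k=x$ for all $k\ge1+\log_2(\|y\|_2/a_s)$.*

**Proof** Assume $\mathcal E$. We prove by induction that $\|z^k-x\|_*\le Ks\sigma_k$. Applying (12) to $z=0$ and using (11) gives $\|x\|_2\le\|y\|_2$. As $\|x\|_*\le2\sqrt s\|x\|_2$, the claim holds for $k=0$.

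Suppose that it holds for $k$. The weights in (15) are a positive multiple of those in Lemma 5 for $(z^k,\sigma_k,N_k)$. So that lemma applies to $h=z^{k+1}-x\in\ker A$, with $\xi=0$ and $\zeta=2\sum_{a_i<\sigma_k}a_i\le2s\sigma_k$. By (10) and (11), $\|h\|_2\le2\bar\tau\zeta/(\beta\sqrt{m^*})$. Then (8) and (9) give

$$\|h\|_*\le CL^{3/2}\zeta\le Ks\sigma_{k+1}.$$

This completes the induction. Once $\sigma_k\le a_s$, we have $\zeta=0$ and hence $h=0$. □

We now read off the roles of $\alpha$ and $q$. Write $\kappa^*=\max_j\kappa_j$.

**Corollary 1** *The threshold $m^*$ is nonincreasing in $\alpha$. If $\tau^\circ$ is the minimizer defining $m_1$, then*

$$\max\Big\{1-\alpha s^{\frac1q-1},\ 1-\frac{2\log(a_1/a_s)}{\log s}\Big\}^2m_1\le m^*\le m_1-(s-\kappa^*)(\tau^\circ)^2.\tag{16}$$

*In particular, as $s\to\infty$, we have $m^*/m_1\to1$ if $(q-1)\log s\to\infty$ or if $a_1/a_s=s^{o(1)}$.*

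**Proof** For $i\le j$, differentiation shows that $w_i/w_j$ is nonincreasing in $\alpha$. The same is then true of $\kappa_j$ and $m^*$.

Hölder's inequality gives $\sum_{i\le j}w_i\ge j-\alpha j^{1/q}$, so

$$W_j:=\sum_{i\le j}w_i^2\ge j(1-\alpha j^{1/q-1})^2.\tag{17}$$

We have $\kappa_s\ge W_s$. By Lemma 1(i) and (5), we also have $w_i/w_s\ge1-2\log(a_1/a_s)/\log s$. The lower bound now follows from $m^*\ge\Psi(s,\kappa_s)\ge(\kappa_s/s)m_1$. For the upper bound, use $m^*\le\Psi(s,\kappa^*)$ and take $\tau=\tau^\circ$ in (3). □

**Corollary 2** *Suppose that all blocks have a fixed length $d$, and that*

$$s\to\infty,\qquad l/s\to\infty,\qquad\log\log l=o(\log s).\tag{18}$$

*Then $\beta\to0$, $m_1\sim2s\log(l/s)$, and $m^*/m_1=\kappa^*/s+o(1)$ uniformly in $x,\alpha,q$. If moreover $\alpha s^{1/q-1}\to\lambda\in[0,1)$, then*

$$\sup_x\frac{m_1}{m^*}\longrightarrow1+2\log\frac1{1-\lambda},$$

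*where $x$ ranges over the vectors with exactly $s$ nonzero blocks.*

**Proof** As $\tau\to\infty$, $\mathbb E(\chi_d-\tau)_+^2=e^{-(1/2+o(1))\tau^2}$. Fix $\eta\in(0,1)$. The last sum in (3) is $o(s)$ at $\tau^2=(2+\eta)\log(l/s)$. It is of larger order than $s\log(l/s)$ whenever $\tau^2\le(2-\eta)\log(l/s)$. Hence $\Psi(j,\kappa)=(2\kappa+o(s))\log(l/s)$ uniformly for $j,\kappa\le s$. This proves the first assertions.

The case $\lambda=0$ follows from (16). Let $\lambda>0$, which forces $q\to1$, and put $k_\lambda=(1+2\log\frac1{1-\lambda})^{-1}$. For $j\ge2$,

$$\frac1{\kappa^*}\le\frac{w_j^2}{W_j}\le\log\frac{W_j}{W_{j-1}}.$$

Sum this over $\lceil\eta s\rceil<j\le s$, and use (17) and $W_s\le\kappa^*$. For any sequence of vectors, every limit point $k$ of $\kappa^*/s$ then satisfies

$$1-\eta\le k\log\frac k{\eta(1-\lambda)^2}\qquad(0<\eta<1),$$

with $0\log0=0$. Thus $k>0$, and letting $\eta\uparrow k$ gives $k\ge k_\lambda$.

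To attain this value, let $f(\eta)=(1-\lambda)\exp\big((\eta-k_\lambda)_+/(2k_\lambda)\big)$, so that $f(1)=1$. Choose the block norms by

$$a_i^{q-1}=\big(1-f((i-1)/s)\big)/\lambda.$$

Then $k_\lambda s\le\|a\|_q^q\le s$, and so $\alpha\|a\|_q^{1-q}\to\lambda$. Therefore $w_i=f(i/s)+o(1)$ uniformly in $i$. Since $f(\eta)^{-2}\int_0^\eta f^2=\min(\eta,k_\lambda)$, we obtain $\kappa^*/s\to k_\lambda$. □

Amplitudes spread uniformly on a logarithmic scale are a standard test of recovery at high dynamic range [18]. The first part of the next corollary treats this profile.

**Corollary 3** *Let $\alpha=1$.*

(i) *Let $a_i=s^{-\gamma i/s}$ with $\gamma>0$ fixed, let $(q-1)\log s\to0$, and let all blocks have a fixed length. Under* (18),

$$\frac{m^*}{m_1}\to\frac{1+\gamma+\gamma^2/3}{(1+\gamma)^2}.$$

*If instead $s\to\infty$ and $s/l$ tends to a limit in $(0,1)$, then $\limsup m^*/m_1<1$.*

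(ii) *If $a_i=\exp(-2^i)$, $q-1\le2^{-s}$ and $\beta\to0$, then $m^*/m_0\to1$.*

**Proof** (i) We have $e^{-2\gamma}\lfloor s/\log s\rfloor\le\|a\|_q^q\le s$. So $u_i=(1+\gamma i/s+o(1))\log s$ and $w_i=(1+o(1))(q-1)u_i$, uniformly in $i$. Hence

$$\frac{\kappa^*}s\to\max_{0\le\eta\le1}\frac{(1+\gamma\eta)^3-1}{3\gamma(1+\gamma\eta)^2}=\frac{1+\gamma+\gamma^2/3}{(1+\gamma)^2}<1.$$

Under (18), apply Corollary 2. In the other case, $m_1=O(s)$ and $\tau^\circ$ has a positive limit, so the upper bound in (16) applies.

(ii) Here $2^i-2\le u_i\le2^i$ and $(q-1)u_i/2\le w_i\le(q-1)u_i$. Thus $w_i/w_j\le4\cdot2^{i-j}$ for $j\ge2$, and $\kappa^*\le22$. By (8), $m_0\le m^*\le(1+66L/s)m_0+2$. □

**Remark 1** In Corollary 3(i), under (18), a dynamic range of about $s$ reduces the threshold to $7/12$ of the convex one. The ratio tends to $1/3$ as $\gamma\to\infty$. Part (ii) uses an extreme dynamic range and serves to show that the lower bound $m_0$ can be approached.

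The following elementary observation, in the spirit of the null space conditions of [5], shows that these gains do not appear in uniform recovery.

**Proposition 1** *Let $A$ be any matrix and $2\le s<l$. If* (1) *uniquely recovers every vector with at most $s$ nonzero blocks, then $\ell_2/\ell_1$-minimization uniquely recovers every vector with at most $s-1$ nonzero blocks.*

**Proof** Let $0\ne h\in\ker A$, and label the blocks so that $r=|h|$ is nonincreasing. Then $r_s>0$, since otherwise both $h$ and $0$ would be recovered from $y=0$. Take $x[i]=-h[i]$ for $i<s$, $x[s]=-Mh[s]$, and $x[i]=0$ for $i>s$. As $M\to\infty$,

$$0<R(x+h)-R(x)\to\sum_{i>s}r_i-\sum_{i<s}r_i-(1-\alpha)r_s.$$

Thus $\sum_{i<s}r_i<\sum_{i\ge s}r_i$. This is the block null space property of order $s-1$, which gives recovery by the triangle inequality. □

Finally, we show that the error term in Theorem 1 has the right order.

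**Proposition 2** *Let $l=s^2$, $d_i=s$ for all $i$, $a_1=\dots=a_s=1$, $\alpha=1/2$ and $q=1+1/\log s$. If $m\ge(1-\beta/100)m^*$, then $x$ is the unique solution of* (1) *with probability tending to $1$ as $s\to\infty$.*

**Proof** Put $\theta=q-1$ and $\lambda=\alpha s^{1/q-1}\to1/(2e)$. Here $\beta\sim\theta\log\log s$ and $m^*=m_1$. Jensen's inequality in (3) gives

$$m^*\ge s^2+(s-1)(\sqrt s-1)^2=2s^2(1-O(s^{-1/2})).$$

For $h\neq0$, let $h[i]^\perp$ be the component of $h[i]$ orthogonal to $x[i]$, and put

$$\sigma=\frac{\|h\|_2}{\sqrt s},\quad X=\frac1s\sum_{i\le s}\langle x[i],h[i]\rangle,\quad Y=\frac1s\sum_{i\le s}\|h[i]^\perp\|_2,\quad Z=\frac{\|h_{>s}\|_{2,1}}s.$$

Then $X^2+Y^2\le\sigma^2$. Apply Lemma 3 on the full spheres with $f(h)=\bar\tau s(Y+Z)$ and $\eta=s^{2/3}$. For unit $h$,

$$\langle g,h\rangle+f(h)\ge-\Big(\sum_{i\le s}\langle g[i],x[i]\rangle^2+\sum_{i\le l}(\|g[i]\|_2-\bar\tau)_+^2\Big)^{1/2},$$

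and the quantity under the root has mean at most $s+2$. So, with probability tending to $1$, every $h\in\ker A$ has $f(h)\ge(\sqrt m-3s^{2/3})\|h\|_2$, and therefore

$$Y+Z\ge(1-\beta/50)\sqrt2\,\sigma.\tag{19}$$

Suppose that a nonzero kernel vector $h$ has $R(x+h)\le R(x)$, and put $b=|x+h|$. By (19), $Z\ge\sigma/3$. Also $sZ\le2R(x+h)\le2s$, so $\sigma\le6$. Concavity and Hölder's inequality give

$$\alpha\|b\|_q\le\alpha s^{1/q}+\frac\lambda q(\|b\|_q^q-s),\qquad b_i^q\le1+q(b_i-1)+\theta(b_i-1)^2,\qquad\sum_{i>s}b_i^q\le sZ(3\sigma)^\theta.$$

Convexity gives $\frac1s\sum_{i\le s}b_i\ge\sqrt{(1+X)^2+Y^2}\ge1+X+Y^2/14$. Inserting these bounds in $R(x+h)\le R(x)$, we obtain

$$X+\frac{Y^2}{14}+(1+\omega)Z\le\theta\sigma^2,\qquad\omega=\frac\lambda{1-\lambda}\big(1-(3\sigma)^\theta\big)\ge-C\theta.\tag{20}$$

Hence $Z\le(1+o(1))\sigma$, and (19) gives $Y\ge\sigma/3$. Since $Y-X\le\sqrt2\sigma$, (19) and (20) imply, for large $s$,

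$$Y^2/14+\omega Z\le\beta\sigma/25.$$

It follows that $\sigma\le C\beta$. Then $(3\sigma)^\theta\le1-(1-o(1))\beta$, so $\omega\ge\beta/5$ and $\omega Z\ge\beta\sigma/15$. This contradicts the last display. □

## 3 Conclusion

For Gaussian measurements and $\beta\to0$, formula (4) gives the sharp recovery threshold of the block $\ell_1-\alpha\ell_q$-minimization model for every given vector and every admissible $(\alpha,q)$. Above it, recovery is stable, and the iteration (15) reaches the global minimizer. A fixed exponent $q$ brings no leading-order saving over $\ell_2/\ell_1$-minimization. Exponents within $O(1/\log s)$ of $1$ can bring large savings on vectors with widely spread block norms. The case of a bounded number of nonzero blocks, and the threshold for non-Gaussian matrices, are not covered here.
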